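\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\NP}{\textsf{NP}}
\newcommand{\MINMAX}{\textsc{CG Min-Max Dissatisfaction}}
\newcommand{\succc}{\operatorname{succ}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\CC}{\mathbb{C}}

\title{Small Trades and Small Thresholds in the Allocation of Indivisible Items under a Common Preference Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents who share a directed acyclic preference graph on a set of indivisible items. The satisfaction of an agent is the number of items reachable from its bundle, and its dissatisfaction is the number of remaining items. Suppose that some allocation gives every agent satisfaction at least $s$, but the current one does not. How many agents must take part in a trade that lifts a given agent to level $s$ and increases no other agent's shortfall?

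We show that this number is bounded in terms of $s$ alone, for all preference graphs and any number of agents. Its worst case over thresholds up to $s$ is $2^{2^{\Theta(s)}}$. The upper bound rests on degree bounds from invariant theory. As a consequence, for $n$ items one can decide in time $2^{2^{O(s)}}n^{O(1)}$ whether all agents can reach satisfaction $s$. By contrast, whether all agents can have dissatisfaction at most $d$ can be decided in time $2^{O(d^2)}n^{O(1)}$. Under the Exponential Time Hypothesis, the terms $O(s)$ and $O(d^2)$ cannot be replaced by $o(s)$ and $o(d^2)$.
\end{abstract}

\section{Introduction}

The allocation of indivisible items is usually treated as a task for a central decision maker who starts from scratch. Often, however, an allocation is already in place and only has to be corrected, for instance because a new agent has arrived. It then matters how many agents are affected by the correction. For general utility functions the outlook is poor: Endriss et al.~\cite{endriss}, building on work of Sandholm~\cite{sandholm}, showed that deals among arbitrarily many agents may be needed to reach an optimal allocation, also when the goal is egalitarian.

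\medskip
In this paper we look at the model of Chiarelli et al.~\cite{minmax}, in which $k$ agents agree on a partial order over $n$ items. The order is given by a directed acyclic graph, the \emph{preference graph}. An item dominates itself and all items that can be reached from it. The \emph{satisfaction} of an agent counts the items dominated by its bundle, and the \emph{dissatisfaction} counts the others. The problem {\MINMAX} asks whether all agents can have dissatisfaction at most $d$ or, equivalently, satisfaction at least $s=n-d$.

It is shown in~\cite{minmax} that this problem is polynomially solvable for two agents and \NP-complete for three. The positive results given there for more than two agents all restrict the graph. Among them are polynomial-time algorithms for width two and for collections of out-stars, and fixed parameter tractability in the number of independent set modules. Total dissatisfaction is treated in~\cite{minsum} and individual preference graphs in~\cite{general}.

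\medskip
We leave the graph unrestricted and ask the following question, which we have not found in the literature.
\begin{quote}
If all agents could have satisfaction at least $s$, how many of them must take part in a trade that brings one more agent to this level?
\end{quote}
Already for bipartite matchings an augmenting path may pass through every agent, so one might expect the answer to grow with $k$. We show that under a common preference graph it does not.

For identical additive integer utilities such a bound is not surprising. After capping values at $s$ there are only $s+1$ kinds of items, and integer programming in bounded dimension applies; compare the scheduling results of Mnich and Wiese~\cite{mnich}. The algorithm for independent set modules in~\cite{minmax} also relies on there being few kinds of items. In a general preference graph the dominated sets overlap in arbitrary patterns, and the number of kinds is unbounded even for constant $s$.

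Overlapping sets are well understood for a single bundle: covering $s$ elements with few sets is fixed parameter tractable in $s$ (Bl\"aser~\cite{blaser}; see Huang and Ward~\cite{huang} for further constraints). For many bundles, the closest results known to us are Alon's theorem on partitioning the edges of a graph into matchings of a fixed size~\cite{alon83}, which concerns items covering two elements each, and Laso\'n's bounds on exchanges between bases of a matroid of fixed rank~\cite{lason}.

\subsection{Our contribution}

In Section~\ref{sec:trades} we prove that, whenever level $s$ is attainable, a trade among $2^{2^{O(s)}}$ agents suffices. This holds for every preference graph, every number of agents and every initial allocation. We represent each agent by a tensor that records what the agent holds and what it needs. A successful reallocation then corresponds to an invariant of the general linear group that does not vanish on these tensors. Since the invariants are generated in bounded degree, there is also a successful reallocation in which the agents trade in small separate groups.

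In Section~\ref{sec:fpt} we derive a deterministic algorithm for {\MINMAX} with running time $2^{2^{O(s)}}n^{O(1)}$. Thus the problem is fixed parameter tractable in the satisfaction threshold alone. The result depends on the model: reaching a constant threshold is \NP-hard both for individual preference graphs and for a common submodular utility function.

In Section~\ref{sec:lower} we show that both double exponentials are needed, already for graphs with no directed path of length two. The lower bound on the size of trades is unconditional, while the one on the running time assumes the Exponential Time Hypothesis (ETH).

In Section~\ref{sec:diss} we turn to the dissatisfaction threshold. Although $s$ and $d$ describe the same decision problem, they behave very differently as parameters. We give an algorithm with running time $2^{O(d^2)}n^{O(1)}$ and show that, under ETH, the quadratic exponent is optimal.

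\section{Preliminaries}\label{sec:prelim}

Our notation mostly follows~\cite{minmax}. Let $G=(V,A)$ be a directed acyclic graph with $V=\{1,\dots,n\}$, and let $K=\{1,\dots,k\}$ be the set of agents. We write $\succc[v]$ for the set of vertices reachable from $v$, including $v$, and say that $v$ \emph{dominates} them. For $B\subseteq V$ put
\[
\sat(B)=\Bigl|\bigcup_{v\in B}\succc[v]\Bigr|.
\]
An \emph{allocation} $\pi$ consists of pairwise disjoint \emph{bundles} $\pi(i)\subseteq V$, $i\in K$. Items may stay unallocated. Agent $i$ has satisfaction $\sat(\pi(i))$ and dissatisfaction $n-\sat(\pi(i))$.

\medskip
\noindent\MINMAX\par\smallskip
\noindent\begin{tabularx}{\textwidth}{@{}lX}
\textbf{Input:} & A directed acyclic graph $G$ on $n$ items, a set $K$ of agents, and an integer $d$.\\
\textbf{Question:} & Does some allocation give each agent dissatisfaction at most $d$, that is, satisfaction at least $s:=n-d$?
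\end{tabularx}
\medskip

Such an allocation \emph{reaches level $s$}, and if one exists, level $s$ is \emph{attainable}. In our algorithms we assume $1\le s\le n$ and $k\le n$, as the other cases are trivial.

Given an allocation $\pi$ and an agent $j$, an \emph{$s$-repair of $\pi$ for $j$} is an allocation $\rho$ with
\[
\sat(\rho(j))\ge s\qquad\text{and}\qquad \sat(\rho(i))\ge\min\{s,\sat(\pi(i))\}\quad\text{for all } i\in K.
\]
Its \emph{size} is the number of agents $i$ with $\rho(i)\ne\pi(i)$. Let $\tau(s)$ be the least number, a priori possibly infinite, with the following property: for all $G$ and $K$ and every attainable level $s'\le s$, every allocation has, for every agent, an $s'$-repair of size at most $\tau(s)$.

By choosing one dominating item for each of $b$ dominated vertices, we obtain the following.

\begin{observation}\label{obs:trim}
If $\sat(B)\ge b$, then some $B'\subseteq B$ with $|B'|\le b$ has $\sat(B')\ge b$.
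\end{observation}

We need three results from invariant theory. If a group $\Gamma$ acts linearly on a finite-dimensional complex vector space $W$, then $\CC[W]^\Gamma$ denotes the algebra of $\Gamma$-invariant polynomial functions on $W$. Let $\beta(W)$ be the least integer such that the invariants of degree at most $\beta(W)$ generate this algebra. We write $W^m$ for the direct sum of $m$ copies of $W$.

\begin{theorem}[Weyl~\cite{weyl}; see {\cite[Theorem 1.2]{dm}}]\label{th:weyl}
For a rational representation $W$ of a complex reductive group and every $m\ge1$, we have $\beta(W^m)\le\beta(W^{\dim W})$.
\end{theorem}

\begin{theorem}[Derksen~\cite{derksen}]\label{th:derksen}
Let $\Gamma$ be a connected reductive group of dimension $\gamma$, given as the zero set in $\CC^t$ of polynomials of degree at most $h_1$. Suppose that $\Gamma$ acts faithfully on $W$ by matrices whose entries are polynomials of degree at most $h_2$ in the $t$ coordinates. Then
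\[
\beta(W)\le\max\Bigl\{2,\ \tfrac38\,\dim W\cdot\bigl(h_1^{\,t-\gamma}h_2^{\,\gamma}\bigr)^2\Bigr\}.
\]
\end{theorem}

Let $E$ be a finite-dimensional complex vector space. A \emph{complete contraction} on $E^{\otimes p}\otimes(E^*)^{\otimes q}$ is a linear function obtained by matching the factors $E$ bijectively to the factors $E^*$, evaluating each covector on its vector, and multiplying the results. Complete contractions exist only if $p=q$.

\begin{theorem}[First Fundamental Theorem~\cite{weyl}]\label{th:fft}
The space of $\GL(E)$-invariant linear functions on $E^{\otimes p}\otimes(E^*)^{\otimes q}$ is spanned by the complete contractions. In particular, it is zero if $p\ne q$.
\end{theorem}

\section{General results on trades}\label{sec:trades}

We first express the condition $\sat(B)\ge b$ by a multilinear form on a space whose dimension does not depend on $n$. Representing the elements of a set system by vectors in general position is an idea that goes back to Lov\'asz~\cite{lovasz}. If a vector $e(v)$ is attached to every item, $F$ is a symmetric $q$-linear form, and $B=\{v_1,\dots,v_q\}$, we abbreviate $F(e(v_1),\dots,e(v_q))$ to $F(B)$. A $0$-linear form is a scalar.

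\begin{lemma}\label{lem:forms}
Let $s\ge1$ and $R=\binom{3s-1}{s}\le 8^s$. There are vectors $e(v)\in\mathbb Z^R$ for $v\in V$, and symmetric $q$-linear forms $F_{b,q}$ on $\CC^R$ with integer coefficients for $0\le b,q\le s$, such that every $q$-element set $B\subseteq V$ satisfies
\[
F_{b,q}(B)\ge0,\qquad\text{and}\qquad F_{b,q}(B)>0\iff\sat(B)\ge b.
\]
The vectors and forms can be computed in time $2^{O(s^2)}n^{O(1)}$.
\end{lemma}

\begin{proof}
For $v\in V$ define $m(v)\in\mathbb Z^{2s-1}$ by
\[
m(v)_t=\sum_{u\in\succc[v]}u^t,\qquad t=0,\dots,2s-2.
\]
There are $R$ monomials of degree at most $s$ in $2s-1$ variables. Let $e(v)$ be the list of their values at $m(v)$.

For $z=(z_0,\dots,z_{2s-2})$ let $D_b(z)=\det(z_{i+j})_{0\le i,j<b}$, with $D_0=1$. This is a polynomial of degree $b\le s$. Expand $D_b(z^{(1)}+\dots+z^{(q)})$. Each term is an integer times a product of $q$ monomials of degree at most $s$, one in each $z^{(i)}$. Replace the monomial in $z^{(i)}$ by the corresponding coordinate of the $i$-th argument. This defines a symmetric $q$-linear form $F_{b,q}$ with
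\[
F_{b,q}(B)=D_b\Bigl(\sum_{v\in B}m(v)\Bigr).
\]

Let $c_u$ be the number of items of $B$ that dominate $u$, and let $a_u=(1,u,\dots,u^{b-1})^{\mathsf T}$. The right-hand side is the determinant of $\sum_{u\in V}c_u\,a_ua_u^{\mathsf T}$. By the Cauchy--Binet and Vandermonde formulas it equals
\[
\sum_{u_1<\dots<u_b}c_{u_1}\cdots c_{u_b}\prod_{i<j}(u_j-u_i)^2 .
\]
This sum is nonnegative, and it is positive exactly if at least $b$ of the numbers $c_u$ are positive. The time bound holds since the expansion has $2^{O(s^2)}$ terms and the entries of $e(v)$ are at most $n^{2s^2}$.
\end{proof}

The next lemma is the main step. It says that a reallocation certified by multilinear forms on a space of bounded dimension can be replaced by one that takes place in small groups. Nonvanishing invariants were used before, by Yeliussizov~\cite{yeliussizov}, to find arrangements of bases related to Rota's conjecture. Here we use the fact that invariants of high degree decompose. For positive integers $R$ and $r$ put
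\[
\Lambda(R,r)=(r+1)^4R^{4r}(4r)^{2R^2}.
\]

\begin{lemma}\label{lem:local}
Let $X$ be a finite set, let $e\colon X\to\CC^R$, and let $(X_i)_{i\in I}$ be a partition of $X$ into finitely many, possibly empty, sets of size at most $r$. For each $i\in I$ let $F_i$ be a symmetric $q_i$-linear form on $\CC^R$, where $0\le q_i\le r$. Call $J\subseteq I$ \emph{self-sufficient} if $\bigcup_{i\in J}X_i$ has a partition $(Z_i)_{i\in J}$ with $|Z_i|=q_i$ and $F_i(Z_i)\ne0$ for all $i\in J$.

If $I$ is self-sufficient, then $I$ can be partitioned into self-sufficient sets of size at most $\Lambda(R,r)$.
\end{lemma}

\begin{proof}
Let $E=\CC^R$, $\Gamma=\GL(E)$ and $\Lambda=\Lambda(R,r)$. For $i\in I$ fix an order on $X_i$ and put
\[
W_i=E^{\otimes|X_i|}\otimes(E^*)^{\otimes q_i},\qquad
T_i=\Bigl(\bigotimes_{x\in X_i}e(x)\Bigr)\otimes F_i\in W_i .
\]

\medskip\noindent
\textbf{Claim 1.} \emph{A set $J\subseteq I$ is self-sufficient if and only if some multilinear $\Gamma$-invariant function on $\prod_{i\in J}W_i$ is nonzero at $(T_i)_{i\in J}$.}

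Such functions are the invariant linear functions on $\bigotimes_{i\in J}W_i$. By Theorem~\ref{th:fft}, one of them is nonzero at $\bigotimes_{i\in J}T_i$ if and only if some complete contraction is. A complete contraction matches the elements of $\bigcup_{i\in J}X_i$ bijectively to the arguments of the forms $F_i$, $i\in J$. Its value is $\prod_{i\in J}F_i(Z_i)$, where $Z_i$ is the set matched to the arguments of $F_i$. Every partition with $|Z_i|=q_i$ arises in this way, which proves the claim.

\medskip\noindent
\textbf{Claim 2.} \emph{The space $U=\bigoplus_{i\in I}W_i$ satisfies $\beta(U)\le\Lambda$.}

Let $W=\bigoplus_{0\le p,q\le r}E^{\otimes p}\otimes(E^*)^{\otimes q}$ and $w=\dim W\le(r+1)^2R^{2r}$. Regard $\Gamma$ as the set of pairs $(g,g')$ of $R\times R$ matrices whose product is the identity. It has dimension $R^2$ and is defined by quadratic equations in $\CC^{2R^2}$. It acts faithfully on $W^w$, by matrices whose entries have degree at most $2r$ in $(g,g')$. Theorems~\ref{th:weyl} and~\ref{th:derksen} give
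\[
\beta(W^{|I|})\le\beta(W^w)\le\max\Bigl\{2,\ \tfrac38\,w^2\bigl(2^{R^2}(2r)^{R^2}\bigr)^2\Bigr\}\le\Lambda .
\]
The representation $U$ is a direct summand of $W^{|I|}$. Composing with the projection onto $U$ shows that every invariant on $U$ is the restriction of an invariant on $W^{|I|}$. Hence the restrictions of generators are generators, and the claim follows.

\medskip
The polynomial functions on $U$ are graded by their degrees in the individual summands $W_i$. Since $\Gamma$ preserves this grading, the multihomogeneous components of an invariant are invariant. By Claim~2, the algebra $\CC[U]^\Gamma$ is therefore generated by nonconstant multihomogeneous invariants of total degree at most $\Lambda$.

By Claim~1 there is an invariant $\varphi$ of multidegree $(1,\dots,1)$ that is nonzero at $T=(T_i)_{i\in I}$. Write $\varphi$ as a linear combination of products of the generators. Each product is multihomogeneous, so we may discard those whose multidegree is not $(1,\dots,1)$. One of the remaining products, say $\varphi_1\cdots\varphi_\ell$, is nonzero at $T$.

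The multidegrees of its factors add up to $(1,\dots,1)$. They are thus the incidence vectors of sets $J_1,\dots,J_\ell$ that partition $I$, and $|J_a|=\deg\varphi_a\le\Lambda$. Each $\varphi_a$ is a multilinear invariant on $\prod_{i\in J_a}W_i$ that is nonzero at $(T_i)_{i\in J_a}$. By Claim~1, each $J_a$ is self-sufficient.
\end{proof}

We now return to allocations, and allow each agent its own demand. For the rest of the paper let
\[
f(s)=\Lambda(8^s,s)=2^{2^{O(s)}}.
\]

\begin{theorem}\label{th:trade}
Let $G$ be any preference graph, let $s\ge1$, and let each agent $i\in K$ have a demand $b_i\in\{0,\dots,s\}$. Suppose that some allocation gives every agent $i$ satisfaction at least $b_i$. Then for every allocation $\pi$ and every agent $j$ there is an allocation $\rho$ such that
\begin{enumerate}[(i)]
\item $\rho(i)\ne\pi(i)$ for at most $f(s)$ agents $i$, and
\item $\sat(\rho(i))\ge b_i$ for each of these agents and for $i=j$.
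\end{enumerate}
In particular, $\tau(s)\le f(s)$.
\end{theorem}

\begin{proof}
By Observation~\ref{obs:trim} there are pairwise disjoint sets $Y_i$, $i\in K$, with $|Y_i|\le s$ and $\sat(Y_i)\ge b_i$. Let $X_i=\pi(i)$ if $|\pi(i)|\le s$, and otherwise let $X_i$ consist of any $s$ items of $\pi(i)$. Let $P=V\setminus\bigcup_{i\in K}X_i$, and let $Q$ be a set of $n-\sum_{i\in K}|Y_i|$ new indices.

We apply Lemma~\ref{lem:local} with $X=V$, $r=s$, the vectors of Lemma~\ref{lem:forms}, and the disjoint union $I=K\sqcup P\sqcup Q$. The sets and forms are as follows.
\begin{itemize}
\item An agent $i\in K$ has the set $X_i$ and the form $F_{b_i,|Y_i|}$.
\item An index $v\in P$ has the set $\{v\}$ and the $0$-linear form $1$. It supplies one item and takes none.
\item An index in $Q$ has the empty set and the form $F_{0,1}$, which is nonzero on every item. It takes one item that no agent needs.
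\end{itemize}
Giving $Y_i$ to agent $i$ and the remaining items to the indices in $Q$ shows that $I$ is self-sufficient. Hence $j$ lies in a self-sufficient set $J$ with $|J|\le f(s)$. Let $(Z_i)_{i\in J}$ be a corresponding partition, and define
\[
\rho(i)=\begin{cases} Z_i & \text{if } i\in K\cap J,\\ \pi(i)\setminus(P\cap J) & \text{if } i\in K\setminus J.\end{cases}
\]
The sets $Z_i$ contain only items of $P\cap J$ and items held under $\pi$ by agents in $J$. So $\rho$ is an allocation. An agent whose bundle changes belongs to $J$ or held an item of $P\cap J$, which gives~(i).

Every agent $i\in K\cap J$, including $j$, has $\sat(\rho(i))\ge b_i$ by Lemma~\ref{lem:forms}. If the bundle of an agent $i\notin J$ changes, then $X_i\neq\pi(i)$, so $|X_i|=s$. This agent keeps $X_i$ and has satisfaction at least $s$. This gives~(ii).

Finally, if all demands equal an attainable level $s'\le s$, then $\rho$ is an $s'$-repair of $\pi$ for $j$.
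\end{proof}

Thus an attainable level $s$ can be reached from any allocation by at most $k$ trades, each among at most $f(s)$ agents and each leaving all its participants with satisfaction at least $s$. Unequal demands give a similar statement about efficiency. If all agents have satisfaction less than $s$ and a Pareto improvement exists, then one exists that involves at most $f(s)$ agents. To see this, take the current satisfactions as demands, and add one for an agent $j$ who gains in the given improvement.

\section{Fixed parameter tractability based on the satisfaction threshold}\label{sec:fpt}

Trying all small groups of agents would solve the problem in polynomial time for each constant $s$, but with an exponent depending on $s$. We avoid this by summing over all groups at once. As in Barvinok's algorithm for permanents of bounded rank~\cite{barvinok}, the sum is read off from a product of linear factors in few variables.

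\begin{theorem}\label{th:fpt}
For any preference graph and any number of agents, {\MINMAX} can be solved deterministically in time $2^{2^{O(s)}}n^{O(1)}$, where $s=n-d$. If level $s$ is attainable, an allocation reaching it is found within the same time.
\end{theorem}

\begin{proof}
Write $f=f(s)$. Call $B\subseteq V$ \emph{adequate} if $|B|\le s$ and $\sat(B)\ge s$. We maintain pairwise disjoint adequate sets $B_1,\dots,B_t$, starting with $t=0$ and stopping when $t=k$. Let $Z$ be the set of items in none of them. For $Q\subseteq\{1,\dots,t\}$ put $B_Q=\bigcup_{i\in Q}B_i$.

An \emph{augmentation} consists of a set $Q$ with $|Q|<f$ and of $|Q|+1$ disjoint adequate subsets of $Z\cup B_Q$. Replacing the sets $B_i$, $i\in Q$, by these subsets increases $t$ by one. If level $s$ is attainable and $t<k$, then an augmentation exists. Indeed, level $s$ is then attainable for $t+1$ agents. Apply Theorem~\ref{th:trade} to the allocation $(B_1,\dots,B_t,\emptyset)$, with $j=t+1$ and all demands equal to $s$, and reduce the changed bundles using Observation~\ref{obs:trim}. It therefore suffices to find an augmentation, or to report that none exists, within the stated time.

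\medskip
We first detect augmentations. For $C\subseteq V$ with $1\le|C|\le s$ let $\omega(C)=|C|!\,F_{s,|C|}(C)$. For $Y\subseteq V$ and $g\ge0$ let
\[
N_g(Y)=\sum_{(C_1,\dots,C_g)}\omega(C_1)\cdots\omega(C_g),
\]
where the sum is over all tuples of pairwise disjoint nonempty subsets of $Y$ of size at most $s$. By Lemma~\ref{lem:forms} all terms are nonnegative, and $N_g(Y)>0$ if and only if $Y$ contains $g$ disjoint adequate sets.

Take variables $y=(y_1,\dots,y_R)$, let $\nabla=(\partial/\partial y_1,\dots,\partial/\partial y_R)$, and define a polynomial and a differential operator by
\[
P_Y=\prod_{v\in Y}\Bigl(1+\sum_{a=1}^R e(v)_a\,y_a\Bigr),\qquad
\Delta=\sum_{q=1}^{s}F_{s,q}(\nabla,\dots,\nabla).
\]
Each factor of $P_Y$ has degree at most one. So when $q$ derivatives are applied by the product rule, only terms in which they fall on $q$ distinct factors survive. This gives
\[
\Delta P_Y=\sum_{C\subseteq Y,\ 1\le|C|\le s}\omega(C)\,P_{Y\setminus C}.
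\]
Since every $P_Y$ has constant term $1$, iterating yields
\begin{equation}\label{eq:N}
N_g(Y)=(\Delta^gP_Y)(0).
\end{equation}
For $0\le h<f$, $S\subseteq\{1,\dots,t\}$ and $Z'\subseteq Z$, define
\[
M_h(S,Z')=\sum_{Q\subseteq S,\ |Q|=h}N_{h+1}(Z'\cup B_Q).
\]
An augmentation with $|Q|=h$ exists if and only if $M_h(\{1,\dots,t\},Z)>0$. Let $z$ be a further variable and let $[z^h]$ denote the coefficient of $z^h$. By~\eqref{eq:N} and linearity,
\begin{equation}\label{eq:M}
M_h(S,Z')=\Bigl(\Delta^{h+1}\,[z^h]\,P_{Z'}\prod_{i\in S}(1+zP_{B_i})\Bigr)(0).
\end{equation}

For $g\le f$ the operator $\Delta^g$ has order at most $sf$. In evaluating~\eqref{eq:N} for $g\le f$, or~\eqref{eq:M}, we may therefore discard all monomials of degree more than $sf$ in $y$ or more than $f$ in $z$. At most $(sf+1)^{R+1}=2^{2^{O(s)}}$ monomials remain. An evaluation takes $O(n)$ multiplications of such truncated polynomials and at most $f$ applications of $\Delta$, and all integers that occur have bit length polynomial in $n+f$. Hence it takes time $2^{2^{O(s)}}n^{O(1)}$.

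\medskip
It remains to construct an augmentation. Fix $h<f$ with $M_h(S,Z')>0$ for $S=\{1,\dots,t\}$ and $Z'=Z$. Go once through the elements of $S$ and $Z'$, deleting an element whenever $M_h$ stays positive. As $M_h$ is monotone in both arguments, the final pair is minimal with this property. Consequently $|S|=h$ and $|Z'|\le s(h+1)$.

The set $Y=Z'\cup B_S$ has at most $2sf$ items and contains $h+1$ disjoint adequate sets. By trying at most $(2sf+1)^s=2^{2^{O(s)}}$ candidates we find an adequate set $C\subseteq Y$ with $N_h(Y\setminus C)>0$. We remove $C$ and find the other $h$ sets in the same way.
\end{proof}

Running the algorithm for $s=1,2,\dots$ gives an optimal allocation in time $2^{2^{O(s^*)}}n^{O(1)}$, where $s^*$ is the optimal minimum satisfaction.

The algorithm invokes Theorem~\ref{th:trade} only for allocations with at most $s$ items per agent, and in that case the proofs use no special property of the sets $\succc[v]$. Hence, for any finite family of finite sets, one can decide whether there are $k$ disjoint subfamilies each covering at least $s$ elements, in time $2^{2^{O(s)}}$ times a polynomial in the input size. Two other extensions fail, unless $\textsf{P}=\NP$.

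\begin{observation}\label{obs:limits}
It is \NP-hard to decide whether
\begin{enumerate}[(1)]
\item all agents can reach satisfaction $3$, if each agent has its own preference graph on a subset of the items;
\item all agents can reach utility $6$, if they share a monotone submodular utility function with values in $\{0,\dots,6\}$.
\end{enumerate}
\end{observation}

\begin{proof}
We reduce from \textsc{Exact Cover by 3-Sets}~\cite{gj}. Let $\mathcal T$ be a family of at least $q$ triples on a set of $3q$ items.

For~(1), add $|\mathcal T|-q$ new items and take one agent for each $T\in\mathcal T$. The graph of this agent consists of $T$ and the new items, with an arc from every new item to every item of $T$. The agent reaches satisfaction $3$ exactly if it gets a new item or all of $T$. So all agents can do so if and only if $\mathcal T$ contains $q$ disjoint triples.

For~(2), take $q$ agents. Let a set $B$ have utility $5$ if it is a triple outside $\mathcal T$, and utility $\min\{2|B|,6\}$ otherwise. Adding an item to $B$ gains $2$ if $|B|\le1$, one or two if $|B|=2$, zero or one if $|B|=3$, and zero otherwise. So the function is monotone and submodular. All agents reach utility $6$ exactly if their bundles form an exact cover.
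\end{proof}

\section{Lower bounds on graphs of height two}\label{sec:lower}

Both lower bounds come from simulating triangle packings with a logarithmic satisfaction threshold. We use the fact that adjacency in a graph of bounded degree can be represented by disjointness of sets of logarithmic size. This is due to Alon~\cite{alon86}; we give a direct construction because we need exact cardinalities.

A \emph{blow-up} of an undirected graph $H$ replaces each vertex by an independent set of copies, where two copies are adjacent if their originals are.

\begin{lemma}\label{lem:simulate}
Let $L\ge1$, let $H$ be an undirected graph with at most $2^L$ vertices and maximum degree at most $5$, and let $H'$ be a blow-up of $H$ with $3q$ vertices. Put $s=78L+6$ and $k=q+9$. In time polynomial in $L$ and the sizes of $H$ and $H'$ one can construct a preference graph $G$ with no directed path of length two, whose items are the vertices of $H'$ and $9s$ sinks, such that:
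\begin{enumerate}[(a)]
\item every triangle of $H'$, and every set of $s$ sinks, has satisfaction $s$;
\item in every allocation to $k$ agents that reaches level $s$, the bundles that are triangles of $H'$ cover all but at most $54$ vertices of $H'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Color $H$ greedily with colors $1,\dots,27$ so that vertices at distance one or two get different colors. For each color $a$ take an element $u_a$. For each pair of colors $a<b$ take a separate copy $U_{ab}$ of $\{1,\dots,L\}\times\{0,1\}$. In total these are $27(26L+1)$ elements.

We define a set $S_x$ for each vertex $x$ of $H$. If $x$ has color $a$, it contains $u_a$. For $a<b$, every component of the subgraph induced by colors $a$ and $b$ is a vertex or an edge. Give these components distinct codes in $\{0,1\}^L$. If $x$ lies in the component with code $c$, then $S_x$ contains the following elements of $U_{ab}$: the pairs $(t,c_t)$, $1\le t\le L$, if $x$ has color $a$, and the pairs $(t,1-c_t)$ if $x$ has color $b$. Thus $|S_x|=26L+1$.

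Sets of vertices of the same color intersect. If $x$ and $y$ have colors $a<b$, their sets can meet only in $U_{ab}$, and they are disjoint there exactly if the two codes agree. Therefore $S_x\cap S_y=\emptyset$ if and only if $x$ and $y$ are adjacent.

The sinks of $G$ are all the above elements and $27$ further isolated vertices. Each copy of $x$ in $H'$ gets an arc to every element of $S_x$. Put $\lambda=26L+2$, so that $s=3\lambda$. There are $27\lambda=9s$ sinks, and $|\succc[v]|=\lambda$ for each vertex $v$ of $H'$. Statement~(a) follows.

For~(b), let $\pi$ reach level $s$. Then
\[
ks\le\sum_{i\in K}\sat(\pi(i))\le\sum_{i\in K}\sum_{v\in\pi(i)}|\succc[v]|\le 3q\lambda+27\lambda=ks .
\]
Equality holds throughout. So every item is allocated, and in every bundle the sets $\succc[v]$ are pairwise disjoint and have total size $3\lambda$. A bundle with $j$ vertices of $H'$ therefore contains exactly $(3-j)\lambda$ sinks. Hence at most $27$ bundles contain a sink, and each of them has at most two vertices of $H'$. Every other bundle consists of three vertices of $H'$ with pairwise disjoint sets, and is a triangle.
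\end{proof}

To force large trades we use a chain in which a deviation doubles at every step. Such chains are familiar from lower bounds on the sensitivity of integer programs, see, e.g.,~\cite{berndt}.

\begin{theorem}\label{th:tau}
For every $L\ge4$ we have $\tau(78L+6)\ge 2^{2^{L-3}}/56$, even if only preference graphs with no directed path of length two are considered. Consequently, $\tau(s)=2^{2^{\Theta(s)}}$.
\end{theorem}

\begin{proof}
Let $m=2^{L-3}$, which is even. The graph $H$ has $2m$ \emph{layers}, arranged in two sequences with a common last layer:
\[
0,1,\dots,m-1,m\qquad\text{and}\qquad 1',\dots,(m-1)',m .
\]
For a layer $\ell\ne m$, let $\ell^+$ be the next layer in its sequence. Each layer $\ell$ has four vertices $a_\ell,b_\ell,c_\ell,d_\ell$ and the two edges $a_\ell b_\ell$ and $c_\ell d_\ell$. For $\ell\ne m$, join both $a_\ell$ and $c_\ell$ to $a_{\ell^+}$ and $b_{\ell^+}$, and join both $b_\ell$ and $d_\ell$ to $c_{\ell^+}$ and $d_{\ell^+}$. Then $H$ has $8m=2^L$ vertices and maximum degree $5$.

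Every triangle lies in two consecutive layers $\ell$ and $\ell^+$, and adjacent vertices of $\ell$ have no common neighbor in $\ell^+$. So every triangle consists of an \emph{apex} in some layer $\ell$ and an edge in $\ell^+$. The four triangles with apex in $\ell$ cover each vertex of $\ell$ once and each vertex of $\ell^+$ twice.

Let $M=14\cdot2^m$. Form $H'$ by taking $M$ copies of each vertex in layers $0$ and $1'$, $4M$ copies of each vertex in layer $m$, and $3M$ copies of every other vertex. Using each triangle of $H$ exactly $M$ times partitions $H'$ into triangles; let $q$ be their number. Apply Lemma~\ref{lem:simulate}. By~(a), level $s=78L+6$ is attainable for $k=q+9$ agents.

\medskip
We now describe a second packing of disjoint triangles in $H'$. It uses each triangle of $H$
\begin{align*}
&M-14(-2)^i\ \text{ times if its apex is in layer } i &&(0\le i\le m-1),\\
&M+14(-2)^i\ \text{ times if its apex is in layer } i' &&(1\le i\le m-1).
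\end{align*}
These numbers are positive. Since $(-2)^i+2(-2)^{i-1}=0$, all layers other than $0$, $1'$ and $m$ are covered exactly. So is layer $m$, where the deviations of the two sequences cancel. In layer $0$ there remain $4\cdot14$ uncovered vertices, and in layer $1'$ there remain $4\cdot28$. The packing therefore has $q-56$ triangles.

Let $\pi$ give these triangles to $q-56$ agents, $s$ sinks to each of nine agents, and nothing to the remaining $56$ agents. As $m$ is even, exactly $4M+56\cdot2^{m-1}$ agents hold a triangle with apex in layer $m-1$.

\medskip
Let $\rho$ be any allocation reaching level $s$, and consider its bundles that are triangles. For $0\le i\le m-1$ let $x_i$ be the number of them with apex in layer $i$, and let $u_i$ be the number of vertices of layer $i$ covered by no such triangle bundle. Then
\[
x_0=4M-u_0,\qquad x_i+2x_{i-1}=12M-u_i\quad(1\le i\le m-1).
\]
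By Lemma~\ref{lem:simulate}(b) we have $\sum_iu_i\le54$, and hence
\[
x_{m-1}-4M=-\sum_{i=0}^{m-1}(-2)^{m-1-i}u_i\le54\cdot2^{m-1}.
\]
So $\rho$ and $\pi$ differ for at least $2^m$ agents.

Starting from $\pi$, perform a smallest $s$-repair for each of the $56$ initially empty-handed agents in turn. The final allocation reaches level $s$, so one of these repairs has size at least $2^m/56$. This proves the first statement. The second follows from Theorem~\ref{th:trade} and the fact that $\tau$ is nondecreasing.
\end{proof}

Recall that ETH~\cite{ipz} asserts that, for some $\varepsilon>0$, \textsc{3-Sat} with $N$ variables cannot be solved in time $O(2^{\varepsilon N})$.

\begin{theorem}\label{th:eth-s}
Unless ETH fails, {\MINMAX} cannot be solved in time $2^{2^{o(s)}}n^{O(1)}$, even if the preference graph has no directed path of length two.
\end{theorem}

\begin{proof}
Deciding whether the vertex set of a graph $H_0$ of maximum degree four can be partitioned into triangles is \NP-complete~\cite{rooij}. We may assume that the number $N$ of its vertices is divisible by three. Let $H=H'$ consist of $55$ disjoint copies of $H_0$, and apply Lemma~\ref{lem:simulate} with $L=\lceil\log_2(55N)\rceil$.

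If $H_0$ has a partition into triangles, then level $s$ is attainable by~(a). If level $s$ is attainable, then by~(b) one of the $55$ copies is completely covered by disjoint triangles. The reduction takes polynomial time and has $s=O(\log N)$. An algorithm as in the statement would thus solve an \NP-complete problem in time $2^{N^{o(1)}}$. This bound is preserved under polynomial-time reductions, so it would hold for \textsc{3-Sat} as well.
\end{proof}

\section{Fixed parameter tractability based on the dissatisfaction threshold}\label{sec:diss}

A small dissatisfaction threshold forces the number of agents to be small, so the size of trades is not an issue. The graph may still be large and have large width, but a bounded search tree suffices.

\begin{theorem}\label{th:diss}
For any preference graph and any number of agents, {\MINMAX} can be solved in time $2^{d(d+1)}n^{O(1)}$.
\end{theorem}

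\begin{proof}
Fix a topological order of $G$. In any allocation, some agent receives none of the first $k-1$ items and therefore dominates none of them. So we reject if $k>d+1$.

Given an allocation, let $K_v$ be the set of agents that hold no item other than $v$ dominating $v$. This set depends only on the allocation of the items before $v$. We may restrict attention to allocations in which $v$ is held by an agent of $K_v$ if $K_v\ne\emptyset$, and is unallocated otherwise. Indeed, go through the items in order, take $v$ away from a holder outside $K_v$, and give an unallocated $v$ to a member of $K_v$ if there is one. No such step decreases a satisfaction or affects the condition for earlier items.

We enumerate these allocations by branching on the items in order. If $K_v=\emptyset$, there is no choice and all agents dominate $v$. If $|K_v|=a\ge1$, there are $a$ choices, and in each of them exactly $a-1$ agents fail to dominate $v$. The total dissatisfaction in a solution is at most $kd$. We therefore start with a budget of $kd$, charge $a-1$ for such a step, and stop if the budget does not suffice.

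Since $a\le2^{a-1}$, induction shows that a subtree with remaining budget $b$ has at most $2^b$ leaves. The whole tree has depth at most $n$ and at most $2^{kd}\le2^{d(d+1)}$ leaves. For each completed allocation we check the individual dissatisfactions.
\end{proof}

This simple algorithm is optimal up to the constant in the exponent, assuming ETH. The idea is to spread the dissatisfaction caused by $N$ binary choices over about $\sqrt N$ agents.

\begin{theorem}\label{th:eth-d}
Unless ETH fails, {\MINMAX} cannot be solved in time $2^{o(d^2)}n^{O(1)}$, even if the preference graph has no directed path of length three.
\end{theorem}

\begin{proof}
Consider a CNF formula with at most three literals per clause and at most three occurrences per variable. Let $N$ be the total number of variables and clauses. By the sparsification lemma~\cite{ipz} and Tovey's linear-size reduction~\cite{tovey}, ETH implies that satisfiability of such formulas cannot be decided in time $2^{o(N)}$.

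Let $g=\lceil\sqrt N\rceil$, $k=4g$ and $d=7g-1$. Split the agents into $2g$ disjoint pairs. Assign one of the first $g$ pairs, $P_x$, to each variable $x$, and one of the last $g$ pairs, $P_C$, to each clause $C$, using every pair at most $g$ times.

Create a source $t_i$ for each $i\in K$. For $P\subseteq K$ write $T(P)=\{t_i\colon i\notin P\}$. For each occurrence of a variable $x$ in a clause $C$, create an item whose set of in-neighbors is $T(P_x\cup P_C)$. To \emph{guard} a set $Y$ of these items means to add $2d+1$ new sinks, each with $Y$ as its set of in-neighbors. We guard the following sets:
\begin{enumerate}[(1)]
\item $T(\{i\})$, for each $i\in K$;
\item $T(P_C)$ together with all occurrences in $C$, for each clause $C$;
\item $T(P_x)\cup\{o,o'\}$, for each variable $x$, each positive occurrence $o$ of $x$ and each negative occurrence $o'$ of $x$.
\end{enumerate}
The graph has polynomial size and no directed path of length three. Every guarded set contains all predecessors of its members.

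\medskip
Suppose that an allocation has maximum dissatisfaction at most $d$. Then for every guarded set $Y$, at most one agent holds no item of $Y$. Otherwise two agents would dominate only those of the $2d+1$ sinks below $Y$ that they hold themselves, and one of them would miss at least $d+1$.

By~(1), any $k-1$ of the sources are thus held by $k-1$ different agents. As $k\ge4$, all $k$ sources are held by different agents, and after renaming the agents we may assume that agent $i$ holds $t_i$. Call an occurrence in a clause $C$ \emph{selected} if a member of $P_C$ holds it. By~(2), every clause has a selected occurrence. By~(3), of any two opposite occurrences of $x$ one is held by a member of $P_x$, and so is not selected. Hence the selected literals can all be made true, and the formula is satisfiable.

\medskip
Conversely, take a satisfying assignment. Give $t_i$ to agent $i$. Give each occurrence of $x$ in $C$ to a member of $P_C$ if its literal is true, and to a member of $P_x$ otherwise. For every guarded set $Y$, at most one agent now holds no item of $Y$. If there is such an agent, give it all sinks that guard $Y$.

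Every agent dominates all these sinks. Agent $i$ misses $4g-1$ sources, and it can miss an occurrence of $x$ in $C$ only if $i\in P_x\cup P_C$. There are at most $3g$ such occurrences, so its dissatisfaction is at most $7g-1=d$.

Since $d^2=O(N)$, an algorithm as in the statement would decide satisfiability in time $2^{o(N)}$.
\end{proof}

\section{Conclusions}

Under a common preference graph, an attainable satisfaction level $s$ can always be reached by trades whose size depends on $s$ only, and in the worst case this dependence is doubly exponential. It follows that {\MINMAX} is fixed parameter tractable in $s$ on all graphs and for any number of agents. The problem is also fixed parameter tractable in $d$. Under ETH, the running times $2^{2^{O(s)}}n^{O(1)}$ and $2^{O(d^2)}n^{O(1)}$ are optimal up to the constants in the exponents.

\medskip
We have not determined these constants. Theorems~\ref{th:trade} and~\ref{th:tau} place $\log_2\log_2\tau(s)$ between $(1/78-o(1))s$ and $(6+o(1))s$, and the algorithm of Theorem~\ref{th:fpt} is far from practical. A combinatorial proof of Theorem~\ref{th:trade} might give useful bounds for small $s$.

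Our lower bounds in terms of $s$ use many items that dominate overlapping parts of a small set of sinks. It would be interesting to know which restrictions on the preference graph bring the size of trades and the running time down to a single exponential. Graphs of bounded in-degree are a natural first case.

\begin{thebibliography}{99}

\bibitem{alon83}
N.~Alon. A note on the decomposition of graphs into isomorphic matchings. \emph{Acta Mathematica Hungarica}, 42:221--223, 1983.

\bibitem{alon86}
N.~Alon. Covering graphs by the minimum number of equivalence relations. \emph{Combinatorica}, 6:201--206, 1986.

\bibitem{barvinok}
A.I.~Barvinok. Two algorithmic results for the traveling salesman problem. \emph{Mathematics of Operations Research}, 21:65--84, 1996.

\bibitem{berndt}
S.~Berndt, K.~Jansen, and A.~Lassota. Tightness of sensitivity and proximity bounds for integer linear programs. In \emph{Proceedings of SOFSEM 2021}. Springer, 2021.

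\bibitem{blaser}
M.~Bl\"aser. Computing small partial coverings. \emph{Information Processing Letters}, 85:327--331, 2003.

\bibitem{minmax}
N.~Chiarelli, C.~Dallard, A.~Darmann, S.~Lendl, M.~Milani\v c, P.~Mur\v si\v c, and U.~Pferschy. Minimizing maximum dissatisfaction in the allocation of indivisible items under a common preference graph. arXiv:2312.01804, 2023.

\bibitem{minsum}
N.~Chiarelli, C.~Dallard, A.~Darmann, S.~Lendl, M.~Milani\v c, P.~Mur\v si\v c, and U.~Pferschy. Allocation of indivisible items with a common preference graph: Minimizing total dissatisfaction. arXiv:2402.00921, 2024.

\bibitem{general}
N.~Chiarelli, C.~Dallard, A.~Darmann, S.~Lendl, M.~Milani\v c, P.~Mur\v si\v c, U.~Pferschy, and N.~Piva\v c. Allocation of indivisible items with individual preference graphs. \emph{Discrete Applied Mathematics}, 334:45--62, 2023.

\bibitem{derksen}
H.~Derksen. Polynomial bounds for rings of invariants. \emph{Proceedings of the American Mathematical Society}, 129:955--963, 2001.

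\bibitem{dm}
H.~Derksen and V.~Makam. Weyl's polarization theorem in positive characteristic. arXiv:1803.03602, 2018.

\bibitem{endriss}
U.~Endriss, N.~Maudet, F.~Sadri, and F.~Toni. Negotiating socially optimal allocations of resources. \emph{Journal of Artificial Intelligence Research}, 25:315--348, 2006.

\bibitem{gj}
M.R.~Garey and D.S.~Johnson. \emph{Computers and Intractability}. W.H.~Freeman, 1979.

\bibitem{huang}
C.-C.~Huang and J.~Ward. FPT-algorithms for the $\ell$-matchoid problem with a coverage objective. arXiv:2011.06268, 2020.

\bibitem{ipz}
R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem{lason}
M.~Laso\'n. On the toric ideals of matroids of a fixed rank. \emph{Selecta Mathematica}, 27, 2021.

\bibitem{lovasz}
L.~Lov\'asz. Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}, pages 45--86. Academic Press, 1977.

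\bibitem{mnich}
M.~Mnich and A.~Wiese. Scheduling and fixed-parameter tractability. \emph{Mathematical Programming}, 154:533--562, 2015.

\bibitem{rooij}
J.M.M.~van Rooij, M.E.~van Kooten Niekerk, and H.L.~Bodlaender. Partition into triangles on bounded degree graphs. \emph{Theory of Computing Systems}, 52:687--718, 2013.

\bibitem{sandholm}
T.W.~Sandholm. Contract types for satisficing task allocation: I~Theoretical results. In \emph{Proceedings of the AAAI Spring Symposium: Satisficing Models}, 1998.

\bibitem{tovey}
C.A.~Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics}, 8:85--89, 1984.

\bibitem{weyl}
H.~Weyl. \emph{The Classical Groups: Their Invariants and Representations}. Princeton University Press, 1939.

\bibitem{yeliussizov}
D.~Yeliussizov. Saturation of Rota's basis conjecture. arXiv:2107.12926, 2021.

\end{thebibliography}

\end{document}
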